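\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator*{\av}{av}
\DeclareMathOperator{\rank}{rank}

\title{On root-$n$ estimation of singular analytic models\\ by ridge penalisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Where the Fisher information is singular, as in the skew normal model at symmetry, maximum likelihood estimators typically converge slowly to non-normal limits. Zhang and Wang (2024) treated the skew normal case with a smooth penalty centred at the singular point. Here, we show that a ridge penalty restores the root-$n$ rate in general analytic problems, with no knowledge of their singularities. The estimator is obtained by moving the penalty coefficient $\lambda$ round a circle in the complex plane and averaging the resulting closed path. Suppose that the loss is holomorphic around a compact parameter box and has a square integrable envelope. For almost every ridge centre whose nearest risk minimiser is interior, the estimator is root-$n$ consistent for that minimiser and asymptotically normal, possibly with singular covariance. Neither identifiability nor any condition on the Hessian is needed. With probability tending to one, the estimator does not depend on $\lambda$ in the range $\sqrt n\ll\lambda\ll n$. In correctly specified analytic density models, under moment conditions, a refinement attains an oracle Cram\'er--Rao bound and satisfies Wilks' theorem. These limit theorems are pointwise in the true distribution. Analyticity cannot be weakened to infinite differentiability, whatever estimator is used.
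\end{abstract}

\section{Introduction}
Singular Fisher information is a common feature of models with latent variables or redundant parts. It occurs in skewed and selection distributions, finite mixtures, factor models and neural networks \citep{drton,watanabe}. It often occurs at the very parameter values that matter to the user, such as those which describe a symmetric drug response or a homogeneous population. The skew normal distribution of \citet{azz} is a basic example. At symmetry, the maximum likelihood estimator (MLE) of its shape parameter has the rate $n^{-1/6}$ \citep{rot,chiogna}. Related skew-symmetric families have the rates $n^{-1/4}$ and $n^{-1/8}$ \citep{hl}. In mixtures of skew normals, the rates depend on the solvability of systems of polynomial equations \citep{hn}.

Penalisation is a natural remedy. \citet{aav} penalised the skew normal likelihood to keep the estimate finite. \citet{zw} chose the penalty coefficient $\lambda$ by multifold cross-validation. They argued that the resulting estimator is efficient away from symmetry, where $\lambda/\sqrt n$ tends to zero. They also observed that, at symmetry, a smooth penalty returns the true shape exactly once $\lambda/\sqrt n$ is large. Their penalty is centred at the singular point, which is known in that model. This raises the question whether a smooth penalty can remove the effect of singularities whose position and type are unknown, while losing nothing at regular points.

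In the literature, there are two main ways of recovering the root-$n$ rate, and both use a description of the singularity. The first is to select a submodel. \citet{jl} use a lasso penalty to obtain the oracle property of \citet{fl} when the information is singular at a known value of a subvector. \citet{hk} obtain the pointwise root-$n$ rate in strongly identifiable mixtures by estimating the order. The second is to add estimating equations, as \citet{ll} do when the Jacobian of a moment model degenerates in a known way. For general analytic models, the theory of \citet{watanabe} describes the non-standard behaviour of the usual estimators. We are not aware of an earlier estimator that is root-$n$ consistent for the parameter in this generality.

We construct such an estimator from the ordinary ridge path. The idea is that a degenerate root of an estimating equation is split by sampling noise into a cluster of complex roots. Each root moves far, but the mean of the cluster moves very little. Letting $\lambda$ travel round a circle performs this averaging automatically, and continues to work when the roots are not isolated. The device is borrowed from numerical algebraic geometry, where it is known as the Cauchy endgame \citep{msw}. Distances to a generic point are used there to locate real solutions \citep{hau}. Our proof combines these ideas with Puiseux's theorem with parameters \citep{paw}, and treats the sampling noise as a displacement of the ridge centre.

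The paper makes two contributions. Firstly, for any criterion that is holomorphic around a compact parameter box and converges there at the root-$n$ rate, we prove that the estimator is root-$n$ consistent and asymptotically linear. This holds for almost every centre whose nearest population minimiser is interior. The model may be misspecified or non-identifiable, and the minimum may be degenerate to any order. Tuning can in general affect the limit law of an estimator \citep{dhh}. Here all coefficients with $\sqrt n\ll\lambda\ll n$, cross-validated or not, give the same estimate with probability tending to one. Secondly, for correctly specified analytic density models satisfying moment conditions, we obtain an oracle property. A refined estimator attains the Cram\'er--Rao bound in the informative directions at a true parameter of least Fisher rank, and its likelihood ratio has a chi-squared limit. For the skew normal it is efficient away from symmetry and recovers symmetry exactly. These are superefficiency results, so they are pointwise \citep{lp}. We also give a safeguard which keeps the worst-case Hellinger error within a logarithmic factor of $n^{-1/2}$.

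Section 2 defines the estimators and Section 3 states their properties. Section 4 gives a finite algorithm, Section 5 works out examples, and Section 6 discusses the limits of the results. The theorems and propositions are proved in the Appendix.

\section{Methodology}
We first describe the class of problems, then the estimator, and finally its refinement for likelihood inference.

\subsection{Analytic criteria}
Let $\Theta\subset\R^d$ be a compact box with non-empty interior and let $U\subset\C^d$ be a bounded open set containing it. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_U$ for the supremum norm on $U$. Let $L_n$ be a sample criterion, to be minimised, with non-random limit $L$. We assume the following condition.

\medskip\noindent
{\it C1}: $L_n$ and $L$ are holomorphic on $U$ and real on $U\cap\R^d$, and $\|L_n-L\|_U=O_p(n^{-1/2})$.
\medskip

The main case is that of an average loss over an i.i.d.\ sample $y_1,\dots,y_n$.

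\medskip\noindent
{\it C1$'$}: $L_n(\beta)=n^{-1}\sum_{i=1}^n m(y_i,\beta)$ and $L(\beta)=E[m(y_1,\beta)]$, where $m(y,\cdot)$ is holomorphic on $U$ and real on $U\cap\R^d$, and $E\|m(y_1,\cdot)\|_U^2<\infty$.
\medskip

Under C1$'$, the integral of $n|L_n-L|^2$ over $U$ has bounded expectation. The mean value inequality for holomorphic functions then gives C1 on a slightly smaller neighbourhood, which we again call $U$.

Let $\Theta_0$ be the set of minimisers of $L$ over $\Theta$. It may have positive dimension and singular points. We call $c\in\R^d$ an \emph{admissible centre} if the points of $\Theta_0$ nearest to $c$ are interior to $\Theta$. Every $c$ is admissible when $\Theta_0$ lies in the interior. In general, $c$ is admissible whenever it is closer to $\Theta_0$ than to the complement of $\Theta$.

\subsection{Circular ridge estimation}
For $\lambda>0$ put $t=\lambda/n$, and let
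\[
\hat\beta_\lambda\in\arg\min_{\beta\in\Theta}\Big\{L_n(\beta)+\frac t2|\beta-c|^2\Big\}
\]
be the ridge estimator with centre $c$. We replace $t$ by $te^{i\omega}$ in its estimating equation,
\begin{equation}\label{path}
\nabla L_n(b)+te^{i\omega}(b-c)=0,
\end{equation}
and follow the continuous solution $b(\omega)\in U$, $\omega\ge0$, which starts at $b(0)=\hat\beta_\lambda$. After one turn the equation is the same, but the solution may be different. Let $Q$ be the least positive integer with $b(2\pi Q)=b(0)$. The \emph{circular ridge estimator} is
\begin{equation}\label{cre}
\tilde\beta=\frac1{2\pi Q}\int_0^{2\pi Q}b(\omega)\,d\omega .
\end{equation}
We say that the path is \emph{regular} if it exists for all $\omega$, closes after finitely many turns, and the matrix
\[
H_n(\omega)=\nabla^2L_n(b(\omega))+te^{i\omega}I_d
\]
is invertible along it. If it is not regular we set $\tilde\beta=\hat\beta_\lambda$. Under C1$'$ we estimate the covariance matrix by $\hat\Sigma=n^{-1}\sum_i\hat\psi(y_i)\hat\psi(y_i)^T$, where
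\[
\hat\psi(y)=-\frac1{2\pi Q}\int_0^{2\pi Q}H_n(\omega)^{-1}\nabla m(y,b(\omega))\,d\omega .
\]

\subsection{A likelihood refinement}
Suppose now that the sample is drawn from a member $f_{\beta_0}$ of a family $\{f_\beta:\beta\in\Theta\}$ of positive densities with respect to a measure $\nu$. Let $l_n(\beta)=\sum_i\log f_\beta(y_i)$. We assume the following.

\medskip\noindent
{\it C2}: For each $y$, $\beta\mapsto f_\beta(y)$ is holomorphic on $U$ and real on $U\cap\R^d$, with $|f_\beta(y)|\le F(y)$ for a bounded integrable $F$. On $\Theta$, the derivatives of $\log f_\beta(y)$ in $\beta$ of orders one to four are bounded by $M(y)$, where $\int M^2F\,d\nu<\infty$.
\medskip

The log-density itself need not be holomorphic on a neighbourhood common to all $y$. We therefore begin with the integrated squared error loss \citep{scott},
\begin{equation}\label{l2}
m(y,\beta)=\int f_\beta^2\,d\nu-2f_\beta(y),
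\end{equation}
which satisfies C1$'$ by the first sentence of C2. Up to a constant, $L(\beta)=\int(f_\beta-f_{\beta_0})^2d\nu$, so $\Theta_0$ is the set of true parameters. Let $\I(\beta)$ be the Fisher information, and put
\[
r_0=\min_{\beta\in\Theta_0}\rank\I(\beta),\qquad \Theta_1=\{\beta\in\Theta_0:\rank\I(\beta)=r_0\}.
\]
For $0\le r<d$, let $p_r(\beta)$ be the sum of the principal minors of order $r+1$ of $\int\nabla f_\beta\nabla f_\beta^Td\nu$, and let $p_d=0$. This matrix is positive semidefinite on $\Theta$ and has the same kernel as $\I(\beta)$. Thus $p_r\ge0$ on $\Theta$, with equality exactly where $\rank\I(\beta)\le r$. The refinement has three steps.
\begin{enumerate}
\item Let $\hat r$ be the least $r$ for which $\min_\Theta(L_n+p_r)\le\min_\Theta L_n+n^{-1/4}$.
\item Compute the circular ridge estimator for the criterion $L_n+p_{\hat r}$. Replace by zero its coordinates of modulus at most $n^{-1/3}$, and call the result $\beta^\circ$.
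\item With the same $\lambda$, compute the maximum penalised likelihood estimator
\[
\check\beta\in\arg\max_{\beta\in\Theta}\Big\{l_n(\beta)-\frac\lambda2|\beta-\beta^\circ|^2\Big\}.
\]
\end{enumerate}
The first step only directs the estimator towards $\Theta_1$. The criterion in the second step can still have a degenerate minimum, and the root-$n$ rate comes from the circular average.

\section{Asymptotic theory}
We allow the penalty coefficient to depend on the data in any way, subject to
\begin{equation}\label{window}
\lambda/\sqrt n\to\infty\quad\text{and}\quad\lambda/n\to0\qquad\text{in probability}.
\end{equation}
For instance, it may be chosen by cross-validation from $[n^{0.6},n^{0.9}]$. The first part of the main theorem is deterministic.

\begin{theorem}\label{th1}
Assume C1. For Lebesgue almost every admissible centre $c$, there is a unique point $\beta^*$ of $\Theta_0$ nearest to $c$, and the following statements hold.
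\begin{enumerate}
\item[(i)] There are constants $C_0,t_0>0$ and a linear map $\T$, bounded with respect to $\|\cdot\|_U$, which depend only on $L,\Theta,U$ and $c$ and have the following property. For all $\lambda$ with
\[
C_0\|L_n-L\|_U<\lambda/n\le t_0,
\]
the ridge estimator is unique, its path is regular, and $\tilde\beta$ is one and the same real vector. It satisfies
\begin{equation}\label{expansion}
|\tilde\beta-\beta^*-\T(L_n-L)|\le C_0\|L_n-L\|_U^2 .
\end{equation}
In particular, $\tilde\beta=\beta^*+O_p(n^{-1/2})$ under (\ref{window}).
\item[(ii)] Assume C1$'$ and (\ref{window}). Then $\psi(y)=\T(m(y,\cdot))$ has mean zero and a finite covariance matrix $\Sigma$, and
\[
\tilde\beta=\beta^*+\frac1n\sum_{i=1}^n\psi(y_i)+O_p(n^{-1}).
\]
Hence $\sqrt n(\tilde\beta-\beta^*)\to N(0,\Sigma)$ in distribution. Moreover, $\hat\Sigma\to\Sigma$ in probability.
\end{enumerate}
\end{theorem}

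The exceptional set of centres depends on the true distribution. It is avoided with probability one by drawing $c$ once from a distribution with a density. In an identifiable and correctly specified problem, $\beta^*$ is the true parameter whatever the centre. The matrix $\Sigma$ may be singular. Wald intervals for $v^T\beta^*$ have the correct pointwise limiting coverage whenever $v^T\Sigma v>0$.

The next proposition shows that nothing changes at a regular point.

\begin{proposition}\label{prop1}
Assume C1 and (\ref{window}). Suppose that $\Theta_0$ is a single interior point at which $\nabla^2L$ is positive definite. Then, for every $c$, with probability tending to one $\tilde\beta$ equals the unpenalised minimiser of $L_n$.
\end{proposition}

We turn to the refinement. Let $D(\beta)=E[\log f_{\beta_0}(y_1)-\log f_\beta(y_1)]$ be the generalisation error of $f_\beta$.

\begin{theorem}\label{th2}
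Assume C2 and (\ref{window}). Then $P(\hat r=r_0)\to1$. For almost every $c$ whose nearest points in $\Theta_1$ are interior to $\Theta$, there is a unique such point $\beta^*$. Write $\I=\I(\beta^*)$, let $\I^+$ be its Moore--Penrose inverse, and let $\Pi$ be the orthogonal projection onto its range. Then the following statements hold.
\begin{enumerate}
\item[(i)] $\sqrt n(\check\beta-\beta^*)$ has a centred normal limit, and $\sqrt n\,\Pi(\check\beta-\beta^*)\to N(0,\I^+)$ in distribution.
\item[(ii)] $2\{l_n(\check\beta)-l_n(\beta_0)\}$ and $2nD(\check\beta)$ differ by $o_p(1)$, and both converge in distribution to $\chi^2_{r_0}$.
\item[(iii)] Let $S$ be a set of coordinates such that $\beta^*_S=0$ and $\nabla_S\log f_\beta\equiv0$ whenever $\beta_S=0$. Then $P(\check\beta_S=0)\to1$.
\item[(iv)] $\int_\Theta D(\beta)^{-x}d\beta<\infty$ for $0<x<r_0/2$.
\end{enumerate}
\end{theorem}

The matrix $\I^+$ is the Cram\'er--Rao bound for an oracle who is told the component of $\beta^*$ in the kernel of $\I$. By (ii), the training and generalisation errors have the same limit laws as in a regular model of dimension $r_0$. Part (iv) is an elementary bound, included for comparison. It says that $r_0/2$, the mean of the limit law of $nD(\check\beta)$, is at most the learning coefficient. That coefficient governs the Bayes generalisation error under a positive smooth prior in the theory of \citet{watanabe}.

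Two of the assumptions in Theorem \ref{th1} are examined next. The lower limit on $\lambda$ is sharp, and without analyticity the conclusion fails for every estimator.

\begin{proposition}\label{prop2}
(i) Let $m(y,\beta)=\beta^4/4-y\beta$, $\Theta=[-1,1]$, $U=\{|\beta|<2\}$ and $y_i\sim N(0,1)$. If $\lambda$ is non-random and $\liminf\lambda/\sqrt n<\infty$, then $\tilde\beta$ is not root-$n$ consistent for any centre.

(ii) There is a strictly increasing $C^\infty$ function $G$ on $[-1,2]$ with the following property. For every sequence of estimators $T_n$ in the model $N(G(\beta),1)$, there are uncountably many true values $\beta$ at which $T_n-\beta$ is not $O_p(n^{-a})$ for any $a>0$.
\end{proposition}

Finally, we limit the price of superefficiency. Let $\bar\beta=\check\beta$ if $l_n(\check\beta)\ge\max_\Theta l_n-(\log n)^2$, and let $\bar\beta$ be the MLE otherwise. Write $d_H^2(\beta,\beta')=\int(f_\beta^{1/2}-f_{\beta'}^{1/2})^2d\nu$.

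\begin{proposition}\label{prop3}
In the setting of Theorem \ref{th2}, $P(\bar\beta=\check\beta)\to1$. Under C2 alone, for any $c$ and $\lambda$,
\[
\sup_{\beta_0\in\Theta}P_{\beta_0}\big(d_H(\bar\beta,\beta_0)>2n^{-1/2}\log n\big)\to0 .
\]
\end{proposition}

\section{Path-following algorithm}
The integral (\ref{cre}) can be replaced by an average of three points per turn, whatever the singularity. Take $\lambda=n^{3/4}$.

{\bf Starting step:} Compute the real ridge estimator $b(0)=\hat\beta_\lambda$.

{\bf Tracking step:} Follow the solution of (\ref{path}). It satisfies
\[
b'(\omega)=-ite^{i\omega}H_n(\omega)^{-1}\{b(\omega)-c\},
\]
so each move can be predicted from this equation and corrected by Newton--Raphson iterations. Stop after the first complete turn, the $Q$th, at which the path is back at $b(0)$.

{\bf Averaging step:} Return $\tilde\beta_3=(3Q)^{-1}\sum_{k=0}^{3Q-1}b(2\pi k/3)$.

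\begin{proposition}\label{prop4}
Assume C1, let $c$ be as in Theorem \ref{th1} and let $\lambda=n^{3/4}$. Then $Q$ is bounded by a constant with probability tending to one, and $\tilde\beta_3=\tilde\beta+O_p(n^{-3/4})$.
\end{proposition}

\section{Examples}
Condition (\ref{window}) is assumed throughout this section.

\subsection{A scalar parameter}
Assume C1 with $d=1$, and let $\Theta_0=\{\beta_0\}$ be interior. Write $L'(\beta)=(\beta-\beta_0)^kg(\beta)$ with $g(\beta_0)\ne0$, and let $c\ne\beta_0$. By Rouch\'e's theorem, the equation $L_n'(\beta)+t(\beta-c)=0$ has exactly $k$ roots near $\beta_0$ when $|t|$ and $\|L_n-L\|_U$ are small. Their sum is holomorphic in $t$, including at $t=0$. With $t=s^k$ and $\beta=\beta_0+sw$, the equation becomes
\[
g(\beta_0+sw)w^k+sw+s^{-k}(L_n-L)'(\beta_0+sw)=c-\beta_0 .
\]
The second and third terms are small. So $w$ stays near one $k$th root of $(c-\beta_0)/g(\beta_0)$ along the path, and successive turns visit all $k$ roots. By the mean value property, with probability tending to one, \emph{$\tilde\beta$ is the mean of the $k$ complex roots of $L_n'=0$ near $\beta_0$}, counted with multiplicity. The argument principle gives
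\[
\tilde\beta=\beta_0-\frac1k\operatorname*{Res}_{\beta=\beta_0}\frac{L_n'(\beta)}{L'(\beta)}+O_p(n^{-1}).
\]
For $k=1$ this is the classical expansion of an M-estimator.

The model $N(\beta^3,1)$ is the simplest one with a singularity of the skew normal type. Its likelihood equation is $\beta^2(\beta^3-\bar y)=0$. At $\beta_0=0$ we have $k=5$, and the five roots sum to zero. Thus, with probability tending to one, $\tilde\beta=0$ exactly when $\beta_0=0$, while $\tilde\beta$ is the MLE $\bar y^{1/3}$ when $\beta_0\neq0$. No thresholding is involved, and the penalty is not centred at zero.

\subsection{Skew normal model}
We use the parametrisation of \citet{zw}. Let $\beta=(\mu,\eta,\theta)$, $\sigma=e^\eta$ and $\alpha=\sinh\theta$, and let
\[
f_\beta(y)=\frac2\sigma\phi(x)\Phi(\alpha x),\qquad x=\frac{y-\mu}\sigma+\sqrt{2/\pi}\,\tanh\theta .
\]
Let $\Theta$ be a box with $\beta_0$ in its interior. Integrating $\phi$ along a horizontal line shows that $|\Phi(w)|\le\exp\{(\operatorname{Im}w)^2/2\}$. On a sufficiently thin neighbourhood $U$, the imaginary parts of $x$ and $\alpha x$ are at most a small multiple of $1+|y|$. Hence $|f_\beta(y)|\le Ce^{-ay^2}$ on $U$ for some $a>0$. The derivatives of $\log\Phi$ grow at most polynomially on $\R$, so C2 holds with a polynomially growing $M$.

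The model is identifiable, and its information is non-singular for $\theta\ne0$ \citep{azz}. At $\theta=0$ the score for $\theta$ vanishes identically and $\I=\operatorname{diag}(\sigma^{-2},2,0)$. For almost every centre, Theorem \ref{th2} therefore gives the following.
\begin{enumerate}
\item[(i)] If $\theta_0\ne0$, then $\sqrt n(\check\beta-\beta_0)\to N(0,\I^{-1})$.
\item[(ii)] If $\theta_0=0$, then $P(\check\theta=0)\to1$ and $\sqrt n(\check\mu-\mu_0,\check\eta-\eta_0)\to N(0,\operatorname{diag}(\sigma_0^2,1/2))$.
\end{enumerate}
These are the two properties sought by \citet{zw}. By Theorem \ref{th1}, the unrefined estimator for the loss (\ref{l2}) is already root-$n$ consistent for all three parameters at symmetry.

\subsection{Mixtures, networks and moment models}
The following conclusions hold for almost every admissible centre.

Consider mixtures of a fixed number of skew normal components, and suppose that the true density belongs to the model. Write the weights in stick-breaking form with fractions $\sin^2u_j$, so that a zero weight need not be a boundary point. The bound in Section 5.2 shows that the loss (\ref{l2}) satisfies C1$'$. The mixing distribution is a Lipschitz function of $\beta$ in the first Wasserstein distance. So the estimated mixing distribution is within $O_p(n^{-1/2})$ of a true one. This holds when the number of components is overstated, and at all the singular configurations in the model, including those classified by \citet{hn}.

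Consider least squares for a feedforward network $g(x,\beta)$ of any fixed architecture with $\tanh$ activations. If the inputs are bounded and the response has finite variance, then $m=g^2-2yg$ satisfies C1$'$. The estimated weights are root-$n$ consistent for a risk-minimising weight vector and asymptotically normal. The network may be redundant or misspecified.

Consider moment equations $E[g(y_1,\beta)]=0$ whose components satisfy the assumptions made on $m$ in C1$'$. Let $\bar g_n$ be the sample moments. Then $L_n=\bar g_n^T\bar g_n$ satisfies C1, and $L_n-L=2(Eg)^T(\bar g_n-Eg)+O_p(n^{-1})$. By (\ref{expansion}), $\tilde\beta$ is root-$n$ consistent and asymptotically normal, with no assumption on the rank of the Jacobian.

\section{Discussion and Conclusion}
In analytic problems, the slow pointwise rates at singular points are a property of the usual estimators, and a single construction avoids them. The ridge path has an expansion in fractional powers of $\lambda$, and its constant term depends smoothly on the criterion. The circular average extracts this term, and the number of turns is found by the path itself. Since the constant term does not depend on $\lambda$, the coefficient needs no fine tuning. We have not analysed cross-validation over a range wider than (\ref{window}).

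The results have definite limits. The dimension is fixed, and the starting point must be a global minimiser of the real penalised criterion. The constants $C_0$ and $t_0$ are not explicit and depend on the true distribution and on the centre, so large samples may be needed. We report no simulations. Most importantly, the normal approximations are not uniform. In the model $N(\beta^3,1)$, no estimator can separate $0$ from values of order $o(n^{-1/6})$, and Wald intervals should not be trusted for true values close to a singular point. Proposition \ref{prop3} protects the fitted density in this region, but not the coverage of such intervals.

\appendix
\section{Proofs}
We write $\av_{|s|=a}$ for the average over the circle $|s|=a$. We use the standard fact that semialgebraic functions, and restrictions to a compact box of functions analytic near that box, are globally subanalytic. This class is closed under algebraic operations and under taking a maximum over some of the variables \citep{vdm}. We also use the following form of Puiseux's theorem with parameters, due to \citet{paw}. It also follows from the preparation theorem of \citet{lr}.

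\medskip\noindent
{\bf Puiseux's theorem with parameters.} {\it Let $O\subset\R^d$ be a bounded open box, and let $V:O\times(0,1)\to\R$ be bounded and globally subanalytic. For almost every $c\in O$ there are an integer $q\ge1$ and a real analytic function $W$ on a neighbourhood of $(c,0)$ in $\R^{d+1}$ such that $V(z,s^q)=W(z,s)$ at all points of this neighbourhood with $s>0$.}

\begin{lemma}\label{lem}
For almost every admissible $c$ there are an integer $q\ge1$, positive constants $\rho,s_0,A,\kappa$, and a holomorphic map $\Gamma$ on a neighbourhood of $\{|z-c|\le2\rho,\ |s|\le2s_0\}\subset\C^{d+1}$ with the following properties. The map is real for real arguments. It takes values in a ball $B$ whose closure lies in $U$ and whose real points are interior to $\Theta$. Writing $\Gamma_z$ for its Jacobian in $z$, we have:
\begin{enumerate}
\item[(a)] For real $z$, $\Gamma(z,0)$ is the unique point of $\Theta_0$ nearest to $z$.
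\item[(b)] $\|\Gamma_z\|\le A$, and
\begin{equation}\label{identity}
\nabla L(\Gamma)+s^q(\Gamma-z)=0,\qquad \{\nabla^2L(\Gamma)+s^qI_d\}\Gamma_z=s^qI_d .
\end{equation}
\item[(c)] For real $z$ with $|z-c|\le\rho$, for $0<s\le2s_0$, $t=s^q$ and all $\beta\in\Theta$,
\[
L(\beta)+\frac t2|\beta-z|^2\ge L(\Gamma)+\frac t2|\Gamma-z|^2+\frac{\kappa t}2|\beta-\Gamma|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For real $z$ and $0<t<1$ put
\[
v(\beta;z,t)=z^T\beta-\frac{|\beta|^2}2-\frac{L(\beta)-\min_\Theta L}t,\qquad V(z,t)=\max_{\beta\in\Theta}v(\beta;z,t).
\]
Maximising $v$ is the same as minimising $L(\beta)+t|\beta-z|^2/2$. The value $V(z,t)$ lies between the maxima of $z^T\beta-|\beta|^2/2$ over $\Theta_0$ and over $\Theta$. By compactness it tends to the former as $t\to0$. For $z$ in any bounded box, $V$ is therefore bounded and globally subanalytic. So for almost every $c$ we have $V(z,s^q)=W(z,s)$ with $W$ analytic near $(c,0)$. Put $\Gamma=\nabla_zW$, extended holomorphically.

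The function $V(\cdot,t)$ is convex, and every maximiser of $v$ is a subgradient of it. As it is differentiable near $c$, the maximiser is unique and equals $\Gamma(z,s)$. The same argument applies to $W(z,0)=\max_{\Theta_0}(z^T\beta-|\beta|^2/2)$ and proves (a).

If $c$ is admissible, then $\Gamma(c,0)$ is interior to $\Theta$. Choose a small ball $B$ about this point, then $\rho$ and $s_0$, and let $A>0$ bound $\|\Gamma_z\|$. For real $z$ and $s>0$, the first equation in (\ref{identity}) is the first-order condition at an interior minimum. It extends to complex arguments by the identity theorem. Differentiating it in $z$ gives the second equation.

For (c), let $\Delta=V(z,t)-v(\beta;z,t)$. For real $a$ with $|a|\le\rho$,
\[
V(z,t)-\Delta+a^T\beta=v(\beta;z+a,t)\le V(z+a,t)\le V(z,t)+a^T\Gamma+A|a|^2/2 .
\]
Take $a=\kappa(\beta-\Gamma)$ with $\kappa=\min\{1/A,\rho/\operatorname{diam}\Theta\}$. This gives $\Delta\ge\kappa|\beta-\Gamma|^2/2$, which is (c) after multiplication by $t$.
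\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $c$ be as in Lemma \ref{lem}, and put $\beta^*=\Gamma(c,0)$, $t_0=s_0^q$ and $e=L_n-L$. By Cauchy's estimates,
\[
\varepsilon:=\max\Big\{\sup_B|\nabla e|,\ \sup_{B\cup\Theta}\|\nabla^2e\|\Big\}\le C\|e\|_U .
\]
Fix $N>\max\{1/\rho,2A,1/\kappa\}$ and consider the annulus
\[
\mathcal A=\{s\in\C:\ N\varepsilon<|s|^q,\ |s|<2s_0\}.
\]
If $C_0$ is large enough and $\lambda$ is as in (i), then $\mathcal A$ contains the circles $|s|=(\lambda/n)^{1/q}$ and $|s|=s_0$.

\emph{Step 1: the noise acts as a displacement of the centre.} For $s\in\mathcal A$ consider the map
\[
z\mapsto c-s^{-q}\nabla e(\Gamma(z,s)).
\]
It sends the closed complex ball $|z-c|\le\rho$ into itself, since $\varepsilon/|s|^q<1/N<\rho$. Its derivative has norm at most $A\varepsilon/|s|^q<1/2$. It therefore has a unique fixed point $z(s)$. This is holomorphic on $\mathcal A$, being the uniform limit of the iterates started at $c$, and it is real for real $s$. Put $\gamma(s)=\Gamma(z(s),s)$. By (\ref{identity}) and the fixed point equation,
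\[
\nabla L_n(\gamma)+s^q(\gamma-c)=\{\nabla L(\gamma)+s^q(\gamma-z(s))\}+\{\nabla e(\gamma)+s^q(z(s)-c)\}=0 .
\]
Also by (\ref{identity}), the matrix $\nabla^2L(\gamma)+s^qI_d$ has the inverse $s^{-q}\Gamma_z(z(s),s)$, of norm at most $A/|s|^q$. Since $A\varepsilon/|s|^q<1/2$, the matrix $\nabla^2L_n(\gamma)+s^qI_d$ is invertible too.

\emph{Step 2: $\gamma$ extends the ridge estimator.} Let $s\in\mathcal A$ be positive, $t=s^q$ and $z=z(s)$. As $t(z-c)=-\nabla e(\gamma)$, we have, up to a term not depending on $\beta$,
\[
L_n(\beta)+\frac t2|\beta-c|^2=\Big\{L(\beta)+\frac t2|\beta-z|^2\Big\}+\big\{e(\beta)-e(\gamma)-\nabla e(\gamma)^T(\beta-\gamma)\big\}.
\]
By Lemma \ref{lem}(c) and Taylor's theorem on the convex set $\Theta$, the value at $\beta$ exceeds that at $\gamma$ by at least $(\kappa t-\varepsilon)|\beta-\gamma|^2/2$. Since $\kappa t>\varepsilon$, the ridge estimator is unique and equals $\gamma(t^{1/q})$.

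\emph{Step 3: the average.} By Step 1, $\omega\mapsto\gamma(t^{1/q}e^{i\omega/q})$ solves (\ref{path}) with an invertible Jacobian. By the implicit function theorem it is the only continuous solution starting at $\hat\beta_\lambda$, so it equals $b(\omega)$. It has period $2\pi q$, whence the path is regular and $Q\le q$. By the same uniqueness, $b$ also has period $2\pi Q$. Averages over any two periods agree, so
\[
\tilde\beta=\av_{|s|=t^{1/q}}\gamma(s).
\]
This is the constant term of the Laurent series of $\gamma$ on $\mathcal A$, and it does not depend on $t$. It is real, because $\gamma(\bar s)=\overline{\gamma(s)}$ by the identity theorem.

\emph{Step 4: the expansion.} We may now average over the fixed circle $|s|=s_0$. On this circle $z(s)-c=O(\varepsilon)$, with constants that do not depend on $e$. Substituting in the fixed point equation gives $z(s)-c=-s^{-q}\nabla e(\Gamma(c,s))+O(\varepsilon^2)$. Hence
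\[
\gamma(s)=\Gamma(c,s)-s^{-q}\Gamma_z(c,s)\nabla e(\Gamma(c,s))+O(\varepsilon^2).
\]
The function $\Gamma(c,\cdot)$ is holomorphic in the whole disc, so its average is $\beta^*$. This proves (\ref{expansion}), after enlarging $C_0$, with
\[
\T(e)=-\av_{|s|=s_0}s^{-q}\Gamma_z(c,s)\nabla e(\Gamma(c,s)).
\]
The map $\T$ is bounded by Cauchy's estimates. Under C1 and (\ref{window}), $\lambda$ lies in the stated range with probability tending to one. This proves (i).

\emph{Step 5: averages of losses.} We have $|\psi(y)|\le C\|m(y,\cdot)\|_U$, so $\psi$ is square integrable. By Fubini's theorem, (\ref{identity}) and the mean value property,
\[
E\psi(y_1)=\T(L)=\av_{|s|=s_0}\Gamma_z(c,s)\{\Gamma(c,s)-c\}=\Gamma_z(c,0)(\beta^*-c).
\]
The right side is zero, because the nearest point $\Gamma(z,0)$ remains $\beta^*$ as $z$ moves from $c$ towards $\beta^*$. Thus $\T(L_n-L)=n^{-1}\sum_i\psi(y_i)$, and the central limit theorem applies.

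Finally, $\hat\psi(y)$ is the circular average of $-\{\nabla^2L_n(\gamma(s))+s^qI_d\}^{-1}\nabla m(y,\gamma(s))$. This function is holomorphic on $\mathcal A$, so we may again use $|s|=s_0$. There $\gamma(s)=\Gamma(c,s)+O(\varepsilon)$, and the inverse matrix is $s^{-q}\Gamma_z(c,s)+O(\varepsilon)$. Hence $|\hat\psi(y)-\psi(y)|\le C\varepsilon\|m(y,\cdot)\|_U$, and $\hat\Sigma\to\Sigma$ by the law of large numbers.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop1}]
Let $\Theta_0=\{\beta_0\}$ and $H=\nabla^2L(\beta_0)$. There are a small closed complex ball about $\beta_0$ and $t_1>0$ such that
\[
b\mapsto b-H^{-1}\{\nabla L_n(b)+t(b-c)\}
\]
maps the ball into itself, with derivative of norm at most $1/2$, whenever $|t|<t_1$ and $\|L_n-L\|_U<t_1$. Its fixed point is holomorphic in $t$ on the whole disc $|t|<t_1$, and $\nabla^2L_n+tI_d$ is invertible there. By compactness, after reducing $t_1$, every penalised minimiser with $0\le t<t_1$ lies in the ball and so equals the fixed point. Thus $Q=1$, and the circular average is the value at $t=0$.
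\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
For $r\ge r_0$ we have $\min_\Theta(L+p_r)=\min_\Theta L$. For $r<r_0$, the continuous non-negative functions $L-\min_\Theta L$ and $p_r$ have no common zero, so $\min_\Theta(L+p_r)>\min_\Theta L$. Since $\|L_n-L\|_U=O_p(n^{-1/2})$, it follows that $P(\hat r=r_0)\to1$.

The loss $m+p_{r_0}$ satisfies C1$'$ on a smaller neighbourhood, and its risk is minimised exactly on $\Theta_1$. We apply Theorem \ref{th1} to it. With probability tending to one, the rounding sets to zero exactly those coordinates at which $\beta^*$ vanishes. So $u=\beta^\circ-\beta^*$ is an average of centred, square integrable i.i.d.\ vectors, up to $O_p(n^{-1})$.

Write $h=\beta-\beta^*$, $h_1=\Pi h$ and $h_2=h-h_1$, and split $u$ in the same way. By C2 we may differentiate under the integral sign. Thus $D$ is $C^4$, and at any true parameter its gradient is zero and its Hessian is the Fisher information. Since $D\ge0$ and $\beta^*$ is interior, the cubic form $\nabla^3D(\beta^*)[v,v,v]$ vanishes for $v\in\ker\I$. By polarisation, the trilinear form vanishes when all three arguments are in $\ker\I$. Taylor's theorem now gives, uniformly on $\Theta$,
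\begin{equation}\label{taylor}
\begin{gathered}
D(\beta)=\tfrac12h^T\I h+O(|h_1||h|^2+|h|^4),\qquad \Pi\nabla D(\beta)=\I h+O(|h|^2),\\
(I_d-\Pi)\nabla D(\beta)=O(|h_1||h|+|h|^3).
\end{gathered}
\end{equation}
The first relation implies
\begin{equation}\label{h1}
|h_1|\le C\{D(\beta)^{1/2}+|h|^2\}.
\end{equation}
Let $Z_n=n^{-1/2}\nabla l_n(\beta^*)$. It lies in the range of $\I$ almost surely and converges to $N(0,\I)$. Define $R_n$ by
\[
l_n(\beta)-l_n(\beta^*)=\sqrt nZ_n^Th-nD(\beta)+R_n(\beta).
\]
The second derivatives of $\log f_\beta$ are Lipschitz in $\beta$ with a square integrable constant, so they form a Donsker class \citep[Example 19.7]{vdv}. Hence $\sup_\Theta\|\nabla^2R_n\|=O_p(\sqrt n)$. As $R_n$ and $\nabla R_n$ vanish at $\beta^*$, we have $R_n=O_p(\sqrt n)|h|^2$ and $\nabla R_n=O_p(\sqrt n)|h|$, uniformly on $\Theta$.

(i) From now on let $h=\check\beta-\beta^*$. Compare the penalised log-likelihood at $\check\beta$ and at $\beta^*$. Using $|h-u|^2\ge|h|^2/2-|u|^2$ and (\ref{h1}), we obtain
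\[
nD(\check\beta)+\frac\lambda4|h|^2\le O_p(1)\{nD(\check\beta)\}^{1/2}+O_p(\sqrt n)|h|^2+\lambda|u|^2 .
\]
By (\ref{window}), the second term on the right is $o_p(\lambda)|h|^2$ and the third is $o_p(1)$. Therefore $nD(\check\beta)=O_p(1)$ and $|h|^2=O_p(1/\lambda)=o_p(n^{-1/2})$. By (\ref{h1}), $h_1=O_p(n^{-1/2})$.

In particular, $\check\beta$ is interior with probability tending to one, and then
\begin{equation}\label{score}
\sqrt nZ_n-n\nabla D(\check\beta)+\nabla R_n(\check\beta)=\lambda(h-u).
\end{equation}
Project this equation onto the range of $\I$. The terms $n|h|^2$, $\sqrt n|h|$ and $\lambda|h_1-u_1|$ are all $o_p(\sqrt n)$, so (\ref{taylor}) gives $\sqrt nh_1=\I^+Z_n+o_p(1)$. Projecting onto the kernel gives
\[
\lambda|h_2-u_2|\le O_p(1)\{n|h_1|+n|h|^2+\sqrt n\}|h|=o_p(\lambda)|h| .
\]
It follows that $h=O_p(n^{-1/2})$, and then that $h_2=u_2+o_p(n^{-1/2})$. Thus
\[
\sqrt n(\check\beta-\beta^*)=\I^+Z_n+\sqrt n(I_d-\Pi)u+o_p(1),
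\]
and (i) follows from the joint central limit theorem for $Z_n$ and $\sqrt nu$.

(ii) Since $h=O_p(n^{-1/2})$, we have $R_n(\check\beta)=o_p(1)$ and $2nD(\check\beta)=nh^T\I h+o_p(1)$. Also $l_n(\beta^*)=l_n(\beta_0)$ almost surely. Both statistics therefore equal $Z_n^T\I^+Z_n+o_p(1)$, which converges to $\chi^2_{r_0}$.

(iii) The block $\I_{SS}$ is zero. Within distance $O_p(n^{-1/2})$ of $\beta^*$, we therefore have $\nabla_S^2l_n=-n\nabla^2_SD+\nabla_S^2R_n=O_p(\sqrt n)$. As $\nabla_Sl_n$ vanishes where $\beta_S=0$, it follows that $|\nabla_Sl_n(\check\beta)|\le O_p(\sqrt n)|\check\beta_S|$. With probability tending to one $\beta^\circ_S=0$, and (\ref{score}) reads $\nabla_Sl_n(\check\beta)=\lambda\check\beta_S$. Since $\lambda/\sqrt n\to\infty$, this forces $\check\beta_S=0$.

(iv) Near any point of $\Theta_0$, $D$ is uniformly strongly convex along the translates of some subspace of dimension $r_0$. Since $D\ge0$, the set $\{D\le\delta\}$ meets each translate, within a small convex neighbourhood in $\Theta$, in a set of diameter $O(\delta^{1/2})$. By Fubini's theorem and compactness, $\{D\le\delta\}$ has volume $O(\delta^{r_0/2})$. This gives the stated integrability.
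\end{proof}

\begin{proof}[Proof of Proposition \ref{prop2}]
(i) Here $\Theta_0=\{0\}$, and the estimating equation is $\beta^3-\bar y+t(\beta-c)=0$. With $\beta=\bar y^{1/3}w$ and $\tau=t/\bar y$, it becomes
\[
w^3-1+\tau(\bar y^{1/3}w-c)=0 .
\]
There is $\tau_0>0$ such that, for $|\bar y|\le1/8$, this equation has a simple root with $|w-1|<1/2$ which is holomorphic in $|\tau|<\tau_0$ and equals one at $\tau=0$. For $t>0$ this root is real and gives the ridge estimator, by strict convexity. So $\tilde\beta=\bar y^{1/3}$ whenever $t/\tau_0<|\bar y|\le1/8$. Along a subsequence we have $t\le Cn^{-1/2}$ for some $C>0$. The event $Cn^{-1/2}/\tau_0<|\bar y|\le1/8$ has probability bounded away from zero for large $n$, and on it $|\tilde\beta|$ is at least a constant multiple of $n^{-1/6}$.

(ii) Let $K$ be the Cantor set and let $g\ge0$ be a $C^\infty$ function with zero set $K$. As $K$ has no isolated points, all derivatives of $g$ vanish on $K$. The function $G(\beta)=\int_0^\beta g$ is strictly increasing. For each $j$ we have $|G(\beta)-G(\beta')|\le C_j|\beta-\beta'|^j$ on $K$. Put
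\[
K_j=\{\beta\in K:\ P_\beta(|T_n-\beta|\le n^{-1/j})\ge3/4\text{ for all }n\ge j\}.
\]
Every point of $K$ at which $T_n$ has a polynomial rate belongs to some $K_j$. Since $K$ is uncountable, it suffices to show that each $K_j$ is finite.

Otherwise $K_j$ contains pairs $\beta,\beta'$ at arbitrarily small distances $\delta>0$. Take $n=\lceil(3/\delta)^j\rceil$. The events $|T_n-\beta|\le n^{-1/j}$ and $|T_n-\beta'|\le n^{-1/j}$ are disjoint, so the two laws of the sample are at total variation distance at least $1/2$. But $\sqrt n|G(\beta)-G(\beta')|=O(\delta^{j/2})\to0$, so this distance tends to zero, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop3}]
Put $X(\beta)=l_n(\beta)-l_n(\beta_0)+nd_H^2(\beta,\beta_0)$. Then
\[
E_{\beta_0}e^{X(\beta)/2}=(1-d_H^2/2)^ne^{nd_H^2/2}\le1 .
\]
Take an $n^{-3}$-net of $\Theta$ with $O(n^{3d})$ points. By Markov's inequality, $X\le(6d+2)\log n$ on the net with probability $1-O(1/n)$. With probability $1-O(1/n)$ we also have $\sum_iM(y_i)\le n^2$, and then $l_n$ changes by $O(1/n)$ over a distance $n^{-3}$. The squared Hellinger distance is at most the Kullback--Leibler divergence, so $d_H^2(\beta,\beta')\le C|\beta-\beta'|$ by C2. Hence $nd_H^2(\cdot,\beta_0)$ changes by $O(n^{-1/2})$ over the same distance. Uniformly in $\beta_0$, with probability tending to one,
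\[
\sup_\Theta X\le(6d+3)\log n .
\]
Since $l_n(\bar\beta)\ge l_n(\beta_0)-(\log n)^2$, this gives $nd_H^2(\bar\beta,\beta_0)\le(\log n)^2+(6d+3)\log n$, which proves the second claim. It also gives $\max_\Theta l_n-l_n(\beta_0)=O_p(\log n)$. Together with Theorem \ref{th2}(ii), this proves the first claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop4}]
We use the notation of the proof of Theorem \ref{th1}, where it was shown that $Q\le q$ with probability tending to one. Write $\gamma(s)=\sum_{j\in\mathbb Z}a_js^j$ on $\mathcal A$. By periodicity, $\tilde\beta_3$ is the average of $\gamma$ over the points $t^{1/q}e^{2\pi ik/(3q)}$, $0\le k<3q$. Hence
\[
\tilde\beta_3-\tilde\beta=\sum_{l\ne0}a_{3ql}\,t^{3l}.
\]
As $\gamma$ takes values in the bounded set $B$, Cauchy's estimates give $|a_{3ql}|\le Ct_0^{-3l}$ and $|a_{-3ql}|\le C(N\varepsilon)^{3l}$ for $l\ge1$. With $t=n^{-1/4}$ and $\varepsilon=O_p(n^{-1/2})$, the sum is $O_p\{t^3+(\varepsilon/t)^3\}=O_p(n^{-3/4})$.
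\end{proof}

\end{document}
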